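# Estimating the generalization error of arbitrary iterative algorithms in linear models over polynomially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the generalization error of the iterates $\hat b^1,\dots,\hat b^T$ of a first-order algorithm in a Gaussian linear model with unknown design covariance. Bellec and Tan (2024) estimate this error at rate $n^{-1/2}$ when the updates are Lipschitz and $p=O(n)$, with a constant that grows faster than exponentially in $T$. We construct an estimator whose normalized error is $O((T^4\log^2 n/n)^{1/8})$ for arbitrary measurable updates and in any dimension $p$. A combination of the two estimators has both guarantees, at the cost of a factor $\log n$ in the new one. An oracle inequality for early stopping over polynomially many iterations follows. We also prove that a loss in rate is unavoidable. After $O(\log n)$ Lipschitz iterations the minimax error is at least of order $n^{-1/6}$. After $O(\sqrt n)$ iterations, in unrestricted dimension, no consistent estimator exists.

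## 1. Introduction

Suppose that $(X,y)$ is observed, with
$$y=Xb^*+\varepsilon ,\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathsf N(0,\Sigma)$ rows and $\varepsilon\sim\mathsf N(0,\sigma^2I_n)$ is independent of $X$. The parameters $b^*,\Sigma,\sigma^2$ are unknown. The generalization error of $b\in\mathbb R^p$ is
$$r(b)=\|\Sigma^{1/2}(b-b^*)\|^2+\sigma^2 .$$
We write $\nu=\mathrm{var}(y_1)=r(0)$.

### 1.1 Iterative algorithms

The algorithms of interest start from $\hat b^1=0$ and, for $2\le t\le T$, compute
$$\hat b^t=g_t\big((\hat b^s,v^s,\ell^s)_{s<t}\big),\qquad v^s=\tfrac1nX^\top(y-X\hat b^s),\qquad \ell^s=\tfrac1n\|y-X\hat b^s\|^2. \tag{1.2}$$
The goal is to estimate the random variable $r_t=r(\hat b^t)$ from the data that produced $\hat b^t$. No test sample or unlabeled sample is available.

### 1.2 Risk estimation for a bounded number of iterations

Let $\kappa$ be an upper bound on the condition number of $\Sigma$. Bellec and Tan (2024) work under the following condition.

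**(L)** Each $g_t$ depends only on $(\hat b^s,v^s)_{s<t}$, is $\zeta$-Lipschitz, and vanishes at $0$. Moreover $p/n\le\gamma$ and $0<\lambda_{\min}(\Sigma)\le1\le\lambda_{\max}(\Sigma)$.

From the Jacobians of the $g_t$ they build an estimator $\hat r_t$ that does not use $\Sigma$. Their Theorem 2.1 states that under (1.1) and (L), for all $t\le T$,
$$\mathbb E|\hat r_t-r_t|\le C(\zeta,T,\gamma,\kappa)\,\nu\,n^{-1/2}. \tag{1.3}$$
The constant is worse than exponential in $T$, so (1.3) is uninformative once $T$ is of order $\log n$. They list the dependence on $T$ as their first open problem.

### 1.3 Contributions

We address two questions.

- **(Q1)** Can $r_t$ be estimated for every algorithm (1.2) when $T$ grows as a power of $n$?
- **(Q2)** Can this be done at the rate $n^{-1/2}$, with a constant polynomial in $T$?

The answers are yes and no, respectively.

i) Theorem 2.1 gives an explicit estimator that is consistent for $T=o(n^{1/4}/\sqrt{\log n})$. Condition (L) is dropped: the $g_t$ need only be measurable, and $p$ is arbitrary.

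ii) Theorem 2.2 gives one estimator that satisfies this bound up to a logarithm, and also satisfies (1.3) whenever (L) holds.

iii) Corollary 2.3 is an oracle inequality for early stopping over polynomially many iterations.

iv) Theorem 2.4 is a minimax lower bound. It shows that the constant in (1.3) is at least exponential in $T$ for every estimator. It also shows that Theorem 2.1 needs some polynomial restriction on $T$. The exponents in our upper and lower bounds do not match.

### 1.4 Related literature

Tan and Bellec (2024) extend risk estimation along the trajectory to proximal SGD with robust losses. Their Remark 3.9 reports a constant of order $T^T$ and describes its improvement as possibly beyond existing tools. Tan and Bellec (2026) treat Lipschitz primal–dual recursions at a fixed horizon. Han and Xu (2024) allow non-convex losses and independent non-Gaussian entries, for coordinatewise updates. Longer horizons have been studied in special settings, such as gradient descent for least squares (Patil et al., 2024) and gradient descent with large $n/p$ (Han, 2025). We know of no earlier guarantee beyond logarithmic $T$ for the whole class (L).

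Several of our ingredients are borrowed. The splitting of a Gaussian vector by auxiliary noise is used by Tian (2020), Oliveira et al. (2021) and Leiner et al. (2025). In Oliveira et al. (2021) it estimates the expected risk of an arbitrary rule at an inflated noise level, whereas our target is the realized error of the unperturbed run. Splitting a sample with unknown covariance by rotating its rows appears in Dharamshi et al. (2024).

Lemma A.1 is an adaptive Bartlett decomposition, as in Braverman et al. (2020). Lemma A.2 is a quantitative form of a result of Swartworth and Woodruff (2023). The telescoping step in Lemma B.1 is an instance of the standard energy-increment argument. The lower bound uses random coding inside the dispersion window of a Gaussian channel (Polyanskiy et al., 2010). The versions needed here are proved in the appendices. Apart from textbook facts, only (1.3) is used without proof.

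### 1.5 Notation

We write $[k]=\{1,\dots,k\}$ and $\lambda=\|\Sigma\|_{\rm op}$. For $z\in\mathbb R^{p+1}$, the vector $\bar z\in\mathbb R^p$ holds its first $p$ entries. TV and KL denote total variation distance and Kullback–Leibler divergence. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Main results

### 2.1 Factorizing the Gram matrix along the trajectory

Let $Z=[X,y]$ and $S=Z^\top Z$, and let $\Omega$ be the covariance of a row of $Z$. With $h(b)=(-b,1)\in\mathbb R^{p+1}$ and $h_s=h(\hat b^s)$,
$$r(b)=h(b)^\top\Omega h(b),\qquad v^s=\overline{Sh_s}/n,\qquad \ell^s=h_s^\top Sh_s/n .$$
The algorithm therefore sees the data only through the products $Sh_s$. *Running the algorithm on* a matrix $S'$ means replacing $S$ by $S'$ in these formulas, keeping the factor $1/n$.

Let $\tau=\min(T,p+1)$ and $Z_0=Z$. For $s=1,\dots,\tau$, take $q_s=h_s$ if $h_s\notin\mathrm{span}(q_1,\dots,q_{s-1})$. Otherwise let $q_s$ be the first canonical basis vector outside that span. Complete the unit vector $u_s=Z_{s-1}q_s/\|Z_{s-1}q_s\|$ to an orthogonal matrix $[u_s,O_s]$ by a fixed measurable rule, and set
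$$z_s=Z_{s-1}^\top u_s,\qquad Z_s=O_s^\top Z_{s-1}\in\mathbb R^{(n-s)\times(p+1)} .$$
Then
$$S=\sum_{i\le s}z_iz_i^\top+Z_s^\top Z_s,\qquad Z_sq_i=0\quad(i\le s). \tag{2.1}$$
The population version of this factorization starts from $\Omega_0=\Omega$ and sets
$$\theta_s=\frac{\Omega_{s-1}q_s}{(q_s^\top\Omega_{s-1}q_s)^{1/2}},\qquad \Omega_s=\Omega_{s-1}-\theta_s\theta_s^\top. \tag{2.2}$$
We will see that $z_s$ is roughly $\sqrt n\,\theta_s$ plus Gaussian noise, and that the rows of $Z_s$ are independent copies of that noise. Moreover, for $b$ in the span of the iterates,
$$r(b)=(\sqrt\nu-\bar\theta_1^\top b)^2+\sum_{s=2}^\tau(\bar\theta_s^\top b)^2. \tag{2.3}$$

### 2.2 Reruns and the estimator

Fix a set $\mathcal T\subset[T]$ of $m\ge1$ iterations of interest, and let $V=\mathrm{span}\{\hat b^t:t\in\mathcal T\}$. Put
$$\Delta=\Big(\frac{T^4m^2\log^2n}{n}\Big)^{1/8},\qquad \eta=\frac{\sqrt{m\log n}}{n^{3/4}},\qquad \rho=\sqrt{1-\eta},\qquad N=\lceil n^{1/4}\rceil .$$
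Draw $L$ uniformly from $[N]$, independently of the data.

**Definition 2.1.** For $s\in[\tau]$, let $\omega_{s,1},\dots,\omega_{s,n-s}$ be the rows of $Z_s$. Set $z_{s,0}=z_s$ and $S_{s,0}=S$, and for $j\in[N]$,
$$z_{s,j}=\rho z_{s,j-1}+\sqrt\eta\,\omega_{s,j},\qquad S_{s,j}=\sum_{i<s}z_iz_i^\top+z_{s,j}z_{s,j}^\top+\sum_{i>j}\omega_{s,i}\omega_{s,i}^\top .$$
Run the algorithm on $S_{s,j}$, and let $V_{s,j}$ be the span of the resulting iterates with index in $\mathcal T$. Let $P_{s,j}$ be the orthogonal projector onto $V_{s,j}+\dots+V_{s,L}$, with $P_{s,L+1}=0$. Define
$$\hat\theta_s=\frac1{\sqrt{n-s+1}}\sum_{j=1}^L(P_{s,j}-P_{s,j+1})\,\frac{\bar z_s-\rho^j\bar z_{s,j}}{1-\rho^{2j}},$$
$$\tilde r(b)=\Big(\frac{\|y\|}{\sqrt n}-\hat\theta_1^\top b\Big)^2+\sum_{s=2}^\tau(\hat\theta_s^\top b)^2,\qquad \tilde r_t=\tilde r(\hat b^t).$$

Passing from $S_{s,j-1}$ to $S_{s,j}$ deletes one row of a rotated data set. The deleted rows reveal $\bar\theta_s$ on the span of the reruns. The reruns need not be close to $\hat b^t$. We use only that their joint law hardly changes under the shift $j\mapsto j+1$. The original run then adds about as much to the explained part of $\bar\theta_s$ as a typical rerun does. These contributions sum to at most $\|\bar\theta_s\|^2$, so a typical one is small.

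### 2.3 Assumptions

**Assumption 2.1.** Model (1.1) holds with $\sigma>0$, $\Sigma\succ0$ and $\|\Sigma\|_{\rm op}\|\Sigma^{-1}\|_{\rm op}\le\kappa$.

**Assumption 2.2.** The functions $g_t$ in (1.2) are deterministic and Borel measurable.

### 2.4 Estimating the generalization error

**Theorem 2.1** (proved in Appendix B). *Suppose Assumptions 2.1 and 2.2 hold, $n\ge64$ and $\Delta\le1$. Then, for every $p$,*
$$\mathbb E\sup_{b\in V}\frac{|\tilde r(b)-r(b)|}{r(b)+\nu}\le C\kappa\Delta .$$
*In particular, for $\mathcal T=\{t\}$,*
$$\mathbb E\,\frac{|\tilde r_t-r_t|}{r_t+\nu}\le C\kappa\Big(\frac{T^4\log^2n}{n}\Big)^{1/8}.$$

The denominator contains $r_t$ because arbitrary updates can make $r_t$ arbitrarily large. It is at most $2\nu$ for an iterate that predicts at least as well as zero. The supremum covers all weighted averages of the selected iterates, including those with data-dependent weights.

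The next result strengthens (1.3). Take $\mathcal T=\{t\}$, and let $r_t^\star$ be the point closest to $\hat r_t$ in the interval
$$\mathcal I=\Big\{x:\ |x-\tilde r_t|\le\Delta(\log n)\big(\tilde r_t+\|y\|^2/n\big)\Big\}.$$
If $\hat r_t$ is undefined, put $r^\star_t=\tilde r_t$. This rule does not use $\zeta$, $\gamma$ or $\kappa$.

**Theorem 2.2** (proved in Appendix C). *Under the conditions of Theorem 2.1,*
$$\mathbb E\,\frac{|r^\star_t-r_t|}{r_t+\nu}\le C\kappa\Delta\log n .$$
*If (L) also holds, then $\mathbb E|r_t^\star-r_t|\le C'(\zeta,T,\gamma,\kappa)\,\nu\,n^{-1/2}$.*

### 2.5 An oracle inequality for early stopping

**Corollary 2.3** (proved in Appendix D). *Under the conditions of Theorem 2.1, suppose $1\in\mathcal T$ and let $\hat t$ minimize $\tilde r_t$ over $\mathcal T$. For $\delta\in(0,1]$,*
$$\mathbb P\Big(r_{\hat t}>\min_{t\in\mathcal T}r_t+\delta\nu\Big)\le C\kappa\Delta/\delta .$$

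For fixed $\kappa$ and $\delta$, the bound vanishes with $\mathcal T=[T]$ when $T^6\log^2n=o(n)$. On a geometric grid it vanishes when $T\log n=o(n^{1/4})$.

### 2.6 Lower bounds

**Theorem 2.4** (proved in Appendix E). *Let $n\ge C$, and let $D$ be an integer with $1\le D\le\sqrt n$. There exist*

- *a dimension $p\le D(n+1)$ and a horizon $T\le D+C\log n$,*
- *an algorithm and a finite family of models (1.1) that satisfy (L) with $\zeta=2$, $\gamma=2D$, $\kappa=9$, and in which $\nu=1$ and $r_T\le6$,*

*such that every possibly randomized estimator $\bar r$ based on $(X,y)$ obeys, in some model of the family,*
$$\mathbb P\Big(|\bar r-r_T|\ge c\,(D^2/n)^{1/6}\Big)\ge c .$$

Take $D=1$, which lies in the proportional regime, and append idle iterations if needed. Any constant for which some estimator satisfies (1.3) must be at least $cn^{1/3}$ whenever $T\ge1+C\log n$. Hence, for large $T$,
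$$C(2,T,2,9)\ge e^{cT}.$$
This answers (Q2). Taking $D=\lfloor\sqrt n\rfloor$ shows that consistency under Assumptions 2.1 and 2.2 is impossible at $T\asymp\sqrt n$.

The latter obstruction requires $r_T$ to fluctuate. When the risk concentrates, a small validation set suffices for all $T=o(n)$.

**Proposition 2.5** (proved in Appendix D). *Suppose Assumptions 2.1 and 2.2 hold and $k+T\le n/2$. Run the algorithm on the Gram matrix of the first $n-k$ rows of $Z$. Let $r^{\rm val}_t$ be the mean squared error of its $t$-th iterate on the other $k$ rows. For any constants $a>0$ and $\delta\in(0,1]$,*
$$\mathbb P\big(|\log(r^{\rm val}_t/r_t)|>3\delta\big)\le2\,\mathbb P\big(|\log(r_t/a)|>\delta\big)+k\sqrt{T/n}+2e^{-ck\delta^2}.$$

## 3. Concrete examples and computation

Theorem 2.1 applies, with any deterministic step sizes, to gradient descent, Nesterov's method, ISTA, FISTA and the local quadratic approximation for MCP. It also covers methods excluded by (L), such as iterative hard thresholding, $L_2$-boosting, conjugate gradients, adaptive restart and backtracking. Each auxiliary point at which the loss or gradient is evaluated counts as one iteration. An iterate chosen by a stopping rule based on the trajectory is covered by returning it in one extra iteration. Randomized updates are covered by conditioning on the seed.

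Computing $\tilde r$ takes at most $TN$ reruns. A product with $S_{s,j}$ costs $O(np)$ operations, so the reruns cost $O(n^{1/4}T^2)$ gradient evaluations in total. No derivative of $g_t$ is needed.

## 4. Discussion

For the general recursion (1.2), a root-$n$ guarantee must deteriorate exponentially with $T$, while a slower polynomial rate persists for polynomially many iterations.

Two gaps remain. At logarithmic horizons, the optimal exponent of $n$ lies between $1/8$ and $1/6$. The largest horizon that allows consistency lies between $n^{1/4}$, up to a logarithm, and $n^{1/2}$. Our example at $T\asymp\sqrt n$ has $p\asymp n^{3/2}$, and we do not know whether one exists with $p=O(n)$. The lower bounds are worst-case statements and do not preclude better rates for particular algorithms.

# Appendices

## A. Preliminary

A *$Q$-query procedure* for a $d\times d$ matrix $S$ chooses vectors $h_1,\dots,h_Q$, where $h_s$ is a measurable function of the answers $Sh_1,\dots,Sh_{s-1}$. The constructions (2.1) and (2.2) apply to any such procedure, with $\tau=\min(Q,d)$. Each $h_t$ lies in the span of $q_1,\dots,q_{\min(t,\tau)}$. Let $\mathcal F_s=\sigma(z_1,\dots,z_s)$.

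**Lemma A.1.** *Let $S=Z^\top Z$, where $Z$ has $k>Q$ i.i.d. $\mathsf N(0,\Omega)$ rows and $\Omega\succ0$. For $s\le\tau$:*

*(a) $q_s,\theta_s,\Omega_s$ are functions of $z_1,\dots,z_{s-1}$, and all $Q$ answers are functions of $z_1,\dots,z_\tau$. These functions do not depend on $k$. Also $\Omega_s\succeq0$ has kernel $\mathrm{span}(q_1,\dots,q_s)$.*

*(b) We have $z_s=\chi_s\theta_s+\xi_s$ with $\chi_s\ge0$. Given $\mathcal F_{s-1}$, the variable $\chi_s^2$ is chi-square with $k-s+1$ degrees of freedom, $\xi_s$ and the rows of $Z_s$ are $\mathsf N(0,\Omega_s)$, and all of these are independent.*

*Proof.* By (2.1), $Sq_i=\sum_{l\le s}z_lz_l^\top q_i$ for $i\le s$. The measurability claims follow by induction. Cauchy–Schwarz gives $\Omega_s\succeq0$. This matrix annihilates $q_1,\dots,q_s$ and has rank at least $d-s$, which identifies its kernel.

For (b), suppose that given $\mathcal F_{s-1}$ the rows of $Z_{s-1}$ are i.i.d. $\mathsf N(0,\Omega_{s-1})$. This holds for $s=1$. Put $a=Z_{s-1}q_s/(q_s^\top\Omega_{s-1}q_s)^{1/2}$, which is $\mathsf N(0,I_{k-s+1})$. Gaussian regression gives $Z_{s-1}=a\theta_s^\top+E$, where $E$ is independent of $a$ and has i.i.d. $\mathsf N(0,\Omega_s)$ rows.

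Since $u_s=a/\|a\|$, we get $z_s=\|a\|\theta_s+E^\top u_s$ and $Z_s=O_s^\top E$. Given $a$, the matrix $[u_s,O_s]^\top E$ has the law of $E$. This proves (b) and the induction hypothesis for $s+1$. ∎

**Lemma A.2.** *Let $\Gamma\succeq0$ and $k>Q$. Apply a $Q$-query procedure to the Gram matrix of $k$, or of $k+1$, i.i.d. $\mathsf N(0,\Gamma)$ vectors. The two laws of the answers are within $\sqrt{Q/(2(k-Q))}$ in total variation.*

*Proof.* The case $\Gamma=0$ is trivial. Otherwise write $\Gamma=RR^\top$ with $R$ of full column rank. The Gram matrix is $RS_0R^\top$, where $S_0$ is the Gram matrix of standard normal vectors. Each query to it is answered by one query to $S_0$, so we may assume $\Gamma=I$.

By Lemma A.1, the conditional law of $z_s$ given the past depends on the number of vectors only through $\chi_s$. With $\psi$ the digamma function,
$$\mathrm{KL}(\chi^2_a\|\chi^2_{a+1})+\mathrm{KL}(\chi^2_{a+1}\|\chi^2_a)=\tfrac12\big[\psi(\tfrac{a+1}2)-\psi(\tfrac a2)\big]\le\tfrac12\big[\psi(\tfrac a2+1)-\psi(\tfrac a2)\big]=\tfrac1a .$$
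By the chain rule and data processing, the divergence between the laws of the answers is at most $\sum_{s\le Q}(k-s+1)^{-1}\le Q/(k-Q)$. Pinsker's inequality concludes. ∎

## B. Proof of Theorem 2.1

The conditions $\Delta\le1$ and $n\ge64$ give
$$T\le n^{1/4},\qquad \eta\sqrt n=\Delta^2/T\le1,\qquad N\eta\le1,\qquad T+N+NT\le n/2. \tag{B.1}$$
Both $\theta_s\theta_s^\top$ and $\Omega_s$ are dominated by $\Omega$. Hence $\|\bar\theta_s\|^2\le\lambda$, and the upper-left $p\times p$ block of $\Omega_s$ has norm at most $\lambda$.

In the next two proofs we fix $s\in[\tau]$, condition on $\mathcal F_{s-1}$, and drop the index $s$. We write $z^{(j)}=z_{s,j}$. By Lemma A.1,
$$z^{(j)}=\rho^j\chi\theta+\xi^{(j)},\qquad \xi^{(0)}=\xi,\qquad\xi^{(j)}=\rho\xi^{(j-1)}+\sqrt\eta\,\omega_j ,$$
and every $\xi^{(j)}$ is $\mathsf N(0,\Omega_s)$.

**Lemma B.1.** $\ \mathbb E\|(P_{s,0}-P_{s,1})\bar\theta_s\|^2\le C\lambda\Delta^2/T$.

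*Proof.* Fix $l\in[N]$. The tuple $(V_0,\dots,V_{l-1})$ is computed from three independent inputs:
$$z^{(0)},\qquad(\omega_1,\dots,\omega_{l-1}),\qquad \sum_{i\ge l}\omega_i\omega_i^\top .$$
The third input is accessed through at most $lT$ queries. The tuple $(V_1,\dots,V_l)$ is computed by the same rule from the three independent inputs
$$z^{(1)},\qquad(\omega_2,\dots,\omega_l),\qquad\sum_{i\ge l+1}\omega_i\omega_i^\top .$$

We compare the inputs one at a time. The second inputs have the same law. The first inputs differ in law only by the replacement of $\chi$ with $\rho\chi$, and
$$\mathrm{KL}(\rho\chi\,\|\,\chi)=\tfrac{n-s+1}2\big(-\eta-\log(1-\eta)\big)\le n\eta^2/2 .$$
For fixed values of the first two inputs, Lemma A.2 applies to the third with $k=n-s-l$ and $Q=lT$. Here $k-Q\ge n/2$ by (B.1). Therefore
$$\mathrm{TV}\big((V_0,\dots,V_{l-1}),(V_1,\dots,V_l)\big)\le\delta_0:=\tfrac12\eta\sqrt n+\sqrt{NT/n}. \tag{B.2}$$

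For $l\in[N+1]$, let $\beta_l\in[0,\lambda]$ be the expected squared norm of the projection of $\bar\theta$ onto $V_0+\dots+V_{l-1}$. Given $L=l$, the mean of $\|P_0\bar\theta\|^2$ is $\beta_{l+1}$. By (B.2), the mean of $\|P_1\bar\theta\|^2$ is at least $\beta_l-\lambda\delta_0$. The two ranges are nested, so Pythagoras' theorem gives
$$\mathbb E\|(P_0-P_1)\bar\theta\|^2\le\frac1N\sum_{l=1}^N(\beta_{l+1}-\beta_l)+\lambda\delta_0\le\lambda\Big(\frac1N+\delta_0\Big).$$
By (B.1), $1/N+\delta_0\le C(n^{-1/4}+\eta\sqrt n)\le C\Delta^2/T$. ∎

**Lemma B.2.** *For every real $k\ge1$, $\ \big(\mathbb E\|\hat\theta_s-P_{s,1}\bar\theta_s\|^{2k}\big)^{1/k}\le Ck\lambda\Delta^2/T$.*

*Proof.* Let $\Pi_j=P_j-P_{j+1}$ for $1\le j\le L$, and $\Pi_j=0$ for $L<j\le N$. These are mutually orthogonal projectors of rank at most $m$, with sum $P_1$. We have
$$\frac{z^{(0)}-\rho^jz^{(j)}}{1-\rho^{2j}}=\chi\theta+w_j,\qquad w_j=\frac{\xi^{(0)}-\rho^j\xi^{(j)}}{1-\rho^{2j}}\sim\mathsf N\Big(0,\frac{\Omega_s}{1-\rho^{2j}}\Big). \tag{B.3}$$
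The vectors $w_j$ and $\xi^{(j)}$ are jointly Gaussian and uncorrelated. Hence $w_j$ is independent of $(L,\chi,\xi^{(j)},\omega_{j+1},\omega_{j+2},\dots)$. These variables determine $S_{s,j},\dots,S_{s,N}$ and $\Pi_j$. So $\|\Pi_j\bar w_j\|^2$ is stochastically dominated by $\lambda/(1-\rho^{2j})$ times a chi-square variable with $m$ degrees of freedom. Its $L^k$ norm is at most $Ckm\lambda/(1-\rho^{2j})$.

With $n_s=n-s+1\ge n/2$,
$$\|\hat\theta-P_1\bar\theta\|^2\le\frac{2\lambda}{n_s}(\chi-\sqrt{n_s})^2+\frac2{n_s}\sum_{j=1}^N\|\Pi_j\bar w_j\|^2 .$$
Gaussian concentration bounds the $L^k$ norm of $(\chi-\sqrt{n_s})^2$ by $Ck$. Since $(1-\eta)^j\le1/(1+j\eta)$,
$$\sum_{j\le N}\frac1{1-\rho^{2j}}\le\sum_{j\le N}\Big(1+\frac1{j\eta}\Big)\le\frac{C\log n}\eta .$$
Minkowski's inequality now gives the bound $Ck\lambda m\log n/(n\eta)=Ck\lambda\Delta^2/T$. ∎

*Proof of Theorem 2.1.* Let $b=\sum_tc_t\hat b^t\in V$. Since $h_1=h(0)=q_1$, the vector $h(b)=q_1+\sum_tc_t(h_t-q_1)$ lies in $\ker\Omega_\tau$. Thus $r(b)=\sum_{s\le\tau}(\theta_s^\top h(b))^2$. Also $\theta_1^\top q_1=\sqrt\nu$, and $\theta_s^\top q_1=0$ for $s\ge2$. This proves (2.3).

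Define
$$\alpha=\Big|\frac{\|y\|}{\sqrt{n\nu}}-1\Big|,\qquad A=\sum_s\|(P_{s,0}-P_{s,1})\bar\theta_s\|^2,\qquad B=\sum_s\|\hat\theta_s-P_{s,1}\bar\theta_s\|^2 .$$
Because $V_{s,0}=V$, we have $P_{s,0}b=b$. The triangle inequality in $\mathbb R^\tau$ gives
$$\big|\sqrt{\tilde r(b)}-\sqrt{r(b)}\big|\le\alpha\sqrt\nu+\sqrt B\,\|b\|+\Big(\sum_s\big[\bar\theta_s^\top(P_{s,0}-P_{s,1})b\big]^2\Big)^{1/2}. \tag{B.4}$$
The last term is at most $\sqrt A\,\|b\|$. Moreover,
$$\sqrt\lambda\,\|b\|\le\sqrt\kappa\,\|\Sigma^{1/2}b\|\le\sqrt\kappa\,(\sqrt{r(b)}+\sqrt\nu).$$
So (B.4) is at most $\mathcal E(\sqrt{r(b)}+\sqrt\nu)$, where $\mathcal E=\alpha+\sqrt{\kappa/\lambda}\,(\sqrt A+\sqrt B)$. It follows that
$$|\tilde r(b)-r(b)|\le(4\mathcal E+2\mathcal E^2)(r(b)+\nu)\qquad\text{for all }b\in V. \tag{B.5}$$
The two lemmas and $\mathbb E\alpha^2\le2/n$ yield $\mathbb E\,\mathcal E^2\le C\kappa\Delta^2$. The theorem follows, since $\Delta\le1\le\kappa$. ∎

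## C. Proof of Theorem 2.2

Since $r_t^\star\in\mathcal I$,
$$|r_t^\star-r_t|\le|\tilde r_t-r_t|+\Delta(\log n)(\tilde r_t+\|y\|^2/n).$$
Dividing by $r_t+\nu$ and applying Theorem 2.1 proves the first claim.

Now assume (L), so that $1\le\lambda\le\kappa$. Let $K$ denote constants depending only on $(\zeta,T,\gamma,\kappa)$. Projection onto $\mathcal I$ is 1-Lipschitz and $\tilde r_t\in\mathcal I$, so
$$|r^\star_t-r_t|\le|\hat r_t-r_t|+|\tilde r_t-r_t|\,\mathbf 1\{r_t\notin\mathcal I\}.$$
By (1.3) and Cauchy–Schwarz, it suffices to prove
$$\mathbb E(\tilde r_t-r_t)^2\le K\nu^2\qquad\text{and}\qquad\mathbb P(r_t\notin\mathcal I)\le K/n. \tag{C.1}$$

If $0\preceq S'\preceq S$, then $\|\overline{S'h(b)}\|\le\|X\|_{\rm op}\|y-Xb\|$ by Cauchy–Schwarz. By (L) and induction, every iterate of a run on such an $S'$ has norm at most
$$K\big(1+\|X\|_{\rm op}^2/n\big)^T\|y\|/\sqrt n. \tag{C.2}$$
The moments of $\|X\|_{\rm op}/\sqrt n$ of each fixed order are bounded in terms of $\gamma$ and $\kappa$, so $\mathbb Er_t^4\le K\nu^4$. Also $\mathbb E\,\mathcal E^8\le K$, by $A\le T\lambda$ and Lemma B.2. The first part of (C.1) now follows from (B.5).

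For the second part we may assume that $n$ exceeds a suitable constant $K$. Fix $s$, and let $f^1,\dots,f^T$ be the iterates of the run on $S_{s,1}$. In the notation of (B.3),
$$S-S_{s,1}=aa^\top,\qquad a=\sqrt\eta\,z_s-\rho\,\omega_{s,1}=\sqrt\eta\,(\chi_s\theta_s+w_1).$$
Given $\mathcal F_{s-1}$, the vector $\sqrt\eta\,w_1$ is $\mathsf N(0,\Omega_s)$ and independent of the $f^i$. Hence, with probability at least $1-K/n$, the following hold for all $s$ and $i$:
$$\|X\|_{\rm op}\le K\sqrt n,\qquad \alpha^2\le\frac{C\log n}n,\qquad B\le C\lambda\Delta^2\log n,$$
$$|a^\top h(f^i)|\le\big(2\sqrt{n\eta}+\sqrt{2\log n}\big)\sqrt{r(f^i)}\le K\sqrt{n\eta\nu}.$$
The bound on $B$ uses Lemma B.2 with $k=\log n$ and Markov's inequality. The last inequality uses (C.2).

Work on this event. The gradient $v^i$ differs from its counterpart in the rerun by
$$-\tfrac1nX^\top X(\hat b^i-f^i)+\tfrac1n\bar a\,a^\top h(f^i),$$
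and $\|\bar a\|\le\|X\|_{\rm op}$ because $aa^\top\preceq S$. By (L) and induction, $\|\hat b^t-f^t\|\le K\sqrt{\eta\nu}$.

Since $(P_{s,0}-P_{s,1})f^t=0$, the last term of (B.4) at $b=\hat b^t$ is at most $K\sqrt{\eta\nu}\le K\Delta\sqrt\nu$. Repeating the derivation of (B.5) gives
$$|\tilde r_t-r_t|\le K\Delta\sqrt{\log n}\,(r_t+\nu).$$
For large $n$ this implies $\tilde r_t+\|y\|^2/n\ge(r_t+\nu)/2$, and then $r_t\in\mathcal I$. ∎

## D. Proofs of Corollary 2.3 and Proposition 2.5

*Proof of Corollary 2.3.* Let $W$ be the supremum in Theorem 2.1, and let $t_*$ minimize $r_t$ over $\mathcal T$. Then $r_{t_*}\le r_1=\nu$, and
$$(1-W)(r_{\hat t}+\nu)\le\tilde r_{\hat t}+\nu\le\tilde r_{t_*}+\nu\le(1+W)(r_{t_*}+\nu).$$
If $W\le\delta/8$, this gives $r_{\hat t}-r_{t_*}\le8W\nu\le\delta\nu$. Markov's inequality concludes. ∎

*Proof of Proposition 2.5.* Let $r_t'$ be the generalization error of the iterate computed from $n-k$ rows. Applying Lemma A.2 $k$ times shows that the laws of $r_t$ and $r_t'$ are within $k\sqrt{T/n}$ in total variation. The variable $k\,r_t^{\rm val}/r_t'$ is chi-square with $k$ degrees of freedom. Write
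$$\log(r_t^{\rm val}/r_t)=\log(r_t^{\rm val}/r'_t)+\log(r'_t/a)+\log(a/r_t)$$
and take a union bound over the three terms. ∎

## E. Proof of Theorem 2.4

We hide codewords in many blocks of $\Sigma$. Each codebook has a size near the threshold at which decoding becomes impossible. With constant probability some block is ambiguous, and the algorithm finds that block and outputs a vector whose risk depends on the answer. The auxiliary notation of this appendix is independent of the previous ones.

### E.1 An ambiguous codeword

**Lemma E.1.** *Let $(\mu_0,Y)$ have a joint density, and put $\Lambda(\mu)=p(Y\mid\mu)/p(Y)$. Suppose that $\mathbb P(|\log\Lambda(\mu_0)-I|\le H)\ge3/4$, where $I\ge H\ge1$. Independently, let $M=2^j$ with $j$ uniform among the integers satisfying $I-H\le j\log2\le I+H+1$. Let $\mu_1,\dots,\mu_M$ be fresh independent copies of $\mu_0$, and set $\pi=\Lambda(\mu_0)/\sum_{i=0}^M\Lambda(\mu_i)$. Then*
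$$\mathbb P\big(\pi(1-\pi)\ge1/60\big)\ge1/(576H).$$

*Proof.* Write $\Lambda_i=\Lambda(\mu_i)$. With probability at least $1/4$, $\Lambda_0$ is at least its conditional median given $Y$ and satisfies $|\log\Lambda_0-I|\le H$. In that case one of the at most $6H$ values of $j$ gives $M/2<\Lambda_0\le M$. These three events occur together with probability at least $1/(24H)$. Condition on such a value of $(\mu_0,Y,M)$.

The variables $\Lambda_1,\dots,\Lambda_M$ are i.i.d. with mean one. By Bayes' formula, $\mathbb E[\Lambda_1\mathbf 1\{\Lambda_1\le x\}\mid Y]=\mathbb P(\Lambda_0\le x\mid Y)$. Let $q$ be this quantity at $x=M$, so that $q\ge1/2$.

The sum $\sum_{i=1}^M\Lambda_i\mathbf 1\{\Lambda_i\le M\}$ has mean $Mq$ and variance at most $M^2q$. Its second moment is therefore at most $3(Mq)^2$. By the Paley–Zygmund inequality, it is at least $M/4$ with probability at least $1/12$. By Markov's inequality, $\sum_{i=1}^M\Lambda_i>24M$ has probability at most $1/24$.

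So with probability at least $1/24$ we have $\sum_{i=1}^M\Lambda_i\in[M/4,24M]$. Then $\pi\in[1/49,4/5]$, and $\pi(1-\pi)\ge1/60$. ∎

### E.2 The models

Let $k=\lfloor(nD)^{2/3}\rfloor$, $J=\lfloor n/k\rfloor$ and $p=D(1+Jk)$. Then
$$n/2\le Jk\le n,\qquad \sqrt k/2\le DJ\le2\sqrt n .$$
Take $b^*=0$ and $\sigma=1$. A row of $X$ consists of independent standard normal coordinates $u_1,\dots,u_D$, together with blocks
$$u_i\mu^*_{ij}+G_{ij}\in\mathbb R^k,\qquad (i,j)\in[D]\times[J],$$
where the $G_{ij}$ are independent standard normal vectors.

Let $\beta\le0.4$ be a small absolute constant, and set
$$a=\beta\sqrt{k/n},\qquad I=\tfrac k2\log(1+\beta^2),\qquad H=8\sqrt k .$$
For large $n$ we have $I\ge H$. Independently for each block, draw $M$ as in Lemma E.1, draw a codebook of $M+1$ i.i.d. $\mathsf N(0,\beta^2I_k/n)$ vectors, and choose $\mu^*_{ij}$ uniformly from it.

Call the codebooks *separated* if all codewords have norm in $[0.9a,1.1a]$ and distinct codewords of the same book satisfy $|\mu^\top\mu'|\le a\|\mu\|/2$. Each of these constraints fails with probability at most $2e^{-c_0k}$, where $c_0>0$ does not depend on $\beta$. For large $n$, each book has at most $e^{\beta^2k}$ elements. Taking $\beta^2\le c_0/4$, a union bound shows that the codebooks are separated with probability $1-o(1)$. Here and below, $o(1)$ is uniform in $D$.

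For separated codebooks, $\sum_j\|\mu_{ij}^*\|^2\le1/4$ for each $i$. Thus $\Sigma=(I_p+F)(I_p+F)^\top$, with $F$ nilpotent and $\|F\|_{\rm op}\le1/2$. The spectrum of $\Sigma$ lies in $[1/4,9/4]$ and $\det\Sigma=1$, so the conditions on $\Sigma$ in the theorem hold.

Let $U_i\in\mathbb R^n$ and $W_{ij}\in\mathbb R^{n\times k}$ be the columns of $X$ corresponding to $u_i$ and to block $(i,j)$. Given the codebooks and the data, the posterior probability that $\mu^*_{ij}$ is the codeword $\mu$ is
$$\pi_\mu\propto\exp\big(\mu^\top W_{ij}^\top U_i-\tfrac12\|\mu\|^2\|U_i\|^2\big), \tag{E.1}$$
normalized within the book. Put $\varphi_\mu=\pi_\mu(1-\pi_\mu)$. We claim that
$$\mathbb P\big(\varphi_\mu\ge1/60\text{ for some codeword }\mu\big)\ge c. \tag{E.2}$$

Call $i$ good if $|\|U_i\|^2-n|\le4\sqrt n$. By the Chebyshev and Markov inequalities, at least half of the indices are good with probability at least $3/4$. Condition on such $U_1,\dots,U_D$. The blocks are then independent.

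For a block with $i$ good, consider the sufficient statistic $Y=W_{ij}^\top U_i/\|U_i\|$. Given $\mu^*_{ij}$, it is $\mathsf N(\|U_i\|\mu^*_{ij},I_k)$. With $s_i^2=1+\beta^2\|U_i\|^2/n$,
$$\log\Lambda(\mu^*_{ij})=\tfrac k2\log s_i^2+\tfrac12\Big(\|Y\|^2/s_i^2-\big\|Y-\|U_i\|\mu^*_{ij}\big\|^2\Big).$$
The first term is within $2\sqrt k$ of $I$. The second is half a difference of two $\chi^2_k$ variables, so it has mean zero and variance at most $2k$. Chebyshev's inequality verifies the hypothesis of Lemma E.1.

There are at least $\sqrt k/4$ such blocks. Each independently contains a codeword with $\varphi_\mu\ge1/60$ with probability at least $c/\sqrt k$. This proves (E.2).

### E.3 The algorithm

Fix separated codebooks and a threshold $\vartheta\in[1/120,1/80]$. Let $\phi(v)=\min(1,2\|v\|)$, and let $e_i$ be the basis vector of the coordinate $u_i$. Start with
$$\hat b^{i+1}=\phi(v^1)e_i,\qquad i\in[D].$$
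Given $y$, the vector $v^1$ is $\mathsf N(0,\|y\|^2\Sigma/n^2)$, and $\mathrm{tr}\,\Sigma\ge p\ge n/2$. By Chebyshev's inequality, $\|v^1\|\ge1/2$ with probability $1-o(1)$. On that event, $X^\top U_i=n(v^1-v^{i+1})$.

Substituting this expression into (E.1) defines each $\pi_\mu$ as a function of $\mathbf v=(v^1,\dots,v^{D+1})$. Each exponent is linear in $\mathbf v$ with gradient of norm at most $n$. The vector of all weights is therefore a $2nDJ$-Lipschitz map into $\ell_1$.

Order all codewords. For $\mu$ in book $(i,j)$, let $b_\mu$ be the sum of $e_i$ and the vector $\mu/\|\mu\|$ placed in block $(i,j)$. Define
$$\psi_\mu=\min\{1,\,n(\varphi_\mu-\vartheta)_+\},\qquad f(\mathbf v)=\phi(v^1)\sum_\mu\psi_\mu\prod_{\mu'<\mu}(1-\psi_{\mu'})\,b_\mu .$$
The coefficients in the sum are the probabilities that $\mu$ is the first success among independent Bernoulli$(\psi_\mu)$ trials. By coupling, they are a 2-Lipschitz function of $(\psi_\mu)$ in $\ell_1$. Hence $\|f\|\le\sqrt2$, $f(0)=0$, and $f$ is Lipschitz with constant at most $Cn^{5/2}\le n^3$.

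Let $R=\lceil3\log_2n\rceil$. Set $\hat b^{D+2}=2^{-R}f(\mathbf v)$, and then $\hat b^{t+1}=2\hat b^t$ until $T=D+2+R$. Every update is 2-Lipschitz and vanishes at zero. Finally $\hat b^T=f(\mathbf v)$, so $r_T\le1+2\cdot\frac94\le6$.

### E.4 Conclusion

Draw $\vartheta$ uniformly from $[1/120,1/80]$, independently of everything else. At most $120DJ$ codewords have $\varphi_\mu\ge1/120$. The probability that some $\varphi_\mu$ lies in $(\vartheta,\vartheta+1/n)$ is thus at most $CDJ/n=o(1)$.

Let $\mathcal A$ be the event that

- the codebooks are separated and $\|v^1\|\ge1/2$,
- some $\varphi_\mu$ is at least $1/60$, and
- no $\varphi_\mu$ lies in $(\vartheta,\vartheta+1/n)$.

By (E.2), $\mathbb P(\mathcal A)\ge c$ for large $n$. Fix separated codebooks and a value of $\vartheta$ for which the conditional probability of $\mathcal A$ is at least $c$. This fixes the algorithm and a finite family of models, indexed by $(\mu^*_{ij})$ and carrying the uniform prior. The event $\mathcal A$ is now determined by the data.

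On $\mathcal A$, all $\psi_\mu$ are $0$ or $1$, and at least one equals $1$. So $\hat b^T=b_\mu$ for a codeword $\mu$, in book $(i,j)$ say, with $\min(\pi_\mu,1-\pi_\mu)\ge1/120$. Its risk is
$$r_T=2+\big(1+\mu^\top\mu^*_{ij}/\|\mu\|\big)^2 .$$
This is at least $2+(1+0.9a)^2$ if $\mu^*_{ij}=\mu$, and at most $2+(1+0.5a)^2$ otherwise. The two ranges are at least $0.8a$ apart, and each has posterior probability at least $1/120$.

Every estimator therefore satisfies $\mathbb P(|\bar r-r_T|\ge0.4a)\ge c/120$ under the prior, and hence in some model of the family. Since $a\ge\beta(D^2/n)^{1/6}/\sqrt2$, the theorem follows. ∎
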